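# There Is a Sharp Price for Turning a Source Code into a Reliable Distribution Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a discrete memoryless source of finite entropy, a code with redundancy $R_n$ per letter yields a distribution estimate whose expected information divergence is at most $R_n$. We find how far this can be strengthened, in the worst case over codes and sources. At a prescribed confidence $1-\delta$, the best multiplier of $R_n$ is $n(1-\delta^{1/n})/(1-\delta)$, up to a factor $1+\varepsilon$ and an additive term $O_\varepsilon(\ln(e/\delta)/n)$. We also find the best almost sure rate, with its constant, implied by any redundancy rate $r_n\downarrow0$ such that $nr_n$ is nondecreasing and $nr_n/\ln\ln n\to\infty$. Redundancy $n^{-\alpha}$, $0<\alpha<1$, gives $c_\alpha(\ln\ln n/n)^\alpha$ with an explicit $c_\alpha$. Redundancy $\ln n/n$ gives $\ln n\,\ln\ln\ln n/n$. No bound on likelihood ratios is assumed.**

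***Index Terms*—Universal source coding, infinite alphabet, distribution estimation, information divergence, law of the iterated logarithm.**

## I. Introduction

A code that compresses well must have learned something about the source. Györfi, Páli, and van der Meulen [1] expressed this by an inequality for the expected error of a distribution estimate. Their negative result, however, holds with probability one. This paper asks what the redundancy of a code guarantees with high probability and with probability one. The extremal sources turn out to have the same form as the counterexample in [1].

Let $X_1,X_2,\ldots$ be i.i.d. on $\mathcal X=\{1,2,\ldots\}$ with distribution $\mu$. Throughout, sources have entropy $H(\mu)<\infty$. A code $f_k$ is a binary uniquely decodable code on $\mathcal X^k$. We measure its codeword lengths $l_k$ in nats, so that one bit counts as $\ln2$. Redundancy and information divergence are given by

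$$R_k(\mu)=\frac1kE\{l_k(X_1,\ldots,X_k)\}-H(\mu),\qquad I(\mu,\nu)=\sum_x\mu(x)\ln\frac{\mu(x)}{\nu(x)}.$$

An estimate $\hat\mu_n$ is a distribution on $\mathcal X$ computed from $X_1,\ldots,X_n$.

Let $Q$ be the distribution on $\mathcal X^k$ proportional to $e^{-l_k}$. Its successive conditional distributions $g_i(\cdot\mid x_1,\ldots,x_i)$, $0\le i<k$, are strictly positive. Put

$$L_i=I(\mu,g_i(\cdot\mid X_1,\ldots,X_i)).$$

The chain rule and the Kraft inequality give

$$\sum_{i<k}E\{L_i\}=I(\mu^k,Q)\le kR_k(\mu).\tag{1}$$

Taking $k=n$ and averaging the $g_i$, one obtains [1, Theorem 1]:

$$E\{I(\mu,\hat\mu_n)\}\le R_n(\mu).\tag{2}$$

At confidence $1-\delta$, (2) guarantees only $R_n/\delta$. The closest earlier results with logarithmic dependence on $\delta$ require bounded likelihood ratios [4], or a known finite list of distributions or its convex hull [5]. They are compared with ours in Remark 3.

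Section II finds the optimal confidence factor for arbitrary codes. Section III finds the optimal almost sure rate, under the growth conditions stated in the abstract. Both upper bounds come from the following inequality.

**Theorem 1:** Let a code $f_k$ and numbers $n\ge1$, $\tau>0$, $\lambda\ge1$, $0<\gamma\le1$ be given, and put

$$W=\sum_{0\le i<\min(k,n)}e^{-i\tau/n}.$$

There is an estimate $\hat\mu_n$, depending only on these data, with the following property. If $\mu$ and $0\le\ell<\infty$ satisfy

$$\sigma:=\frac{(1+\gamma)^2}{W}\sum_{i<k}\Pr\{L_i>\ell\}\le1,\tag{3}$$

then, with an absolute constant $K_0$,

$$\Pr\Big\{I(\mu,\hat\mu_n)>\ell+\frac{K_0\lambda}{\gamma^5n}\Big\}\le e^{-\tau}\sigma^{\tau/2}+e^{-\lambda}.\tag{4}$$

*Proof:* We apply the $g_i$ to subsamples (Step 1), show that a fixed fraction of the resulting distributions is accurate (Step 2), and combine them (Step 3).

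*Step 1)* Put $N=n-\lfloor\gamma n/2\rfloor$, so that $N\ge n/(1+\gamma)$. In this proof $i$ ranges over $0\le i<\min(k,N)$. Let

$$a_i=\frac{i\tau}N,\qquad V=\sum_ie^{-a_i}=\frac{1-e^{-\tau\min(k/N,1)}}{1-e^{-\tau/N}},\qquad w_i=\frac{e^{-a_i}}V.$$

The same formula with $n$ in place of $N$ gives $W$. Since $1-e^{-\tau/N}\le(n/N)(1-e^{-\tau/n})$, we have $V\ge W/(1+\gamma)$.

Under the weights $w_i$, the variable $a_i$ is stochastically smaller than a standard exponential variable. Indeed, it arises from one by rounding down to a multiple of $\tau/N$ and conditioning on an upper bound. Hence

$$\bar a:=\sum_iw_ia_i\le1,\qquad\sum_iw_ia_i^2\le2.\tag{5}$$

Draw $i$ with probability $w_i$, and then draw a uniformly random ordered list $t_1,\ldots,t_i$ of distinct indices from $\{1,\ldots,N\}$. Let $\Pi$ be the law, given the sample, of $g_i(\cdot\mid X_{t_1},\ldots,X_{t_i})$. It has finite support and is a symmetric function of $X_1,\ldots,X_N$.

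*Step 2)* Put $\eta=(\gamma/16)^2$, and let $A$ be the event that $\Pi\{g:I(\mu,g)\le\ell\}<\eta$. We claim that

$$\Pr\{A\}\le e^{-\tau}\sigma^{\tau/2}.\tag{6}$$

Assume that $\Pr\{A\}=e^{-y}>0$. Let $P_j$ be the conditional law of $X_1,\ldots,X_j$ given $A$. Then $P_N$ is exchangeable and $I(P_N,\mu^N)=y$.

The increment $I(P_{j+1},\mu^{j+1})-I(P_j,\mu^j)$ is the mean divergence from $\mu$ of the conditional law, under $P_N$, of one coordinate given $j$ others. By convexity it is nondecreasing in $j$. This gives Han's inequality [8] in the form $I(P_i,\mu^i)\le iy/N$.

Write $p_i=\Pr\{L_i>\ell\}$ and $\beta_i=\Pr\{L_i>\ell\mid A\}$. The data processing inequality yields

$$\beta_i\ln\frac{\beta_i}{p_i}\le\frac y\tau a_i+(1-\beta_i)\ln\frac1{1-\beta_i}\le\frac y\tau a_i+\sqrt{1-\beta_i}.\tag{7}$$

By exchangeability and the definition of $A$,

$$\beta:=\sum_iw_i\beta_i>1-\eta\ge\tfrac12.$$

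In particular, $s:=\sum_ip_i/V$ is positive. The log-sum inequality, followed by (7), (5), and the Cauchy–Schwarz inequality, gives

$$\begin{aligned}
\beta\ln\frac\beta s&\le\sum_iw_i\beta_i\Big(\ln\frac{\beta_i}{p_i}-a_i\Big)\\
&\le\Big(\frac y\tau-1\Big)\bar a+\sum_iw_i(1-\beta_i)a_i+\sum_iw_i\sqrt{1-\beta_i}\\
&\le\Big(\frac y\tau-1\Big)\bar a+\sqrt{2\eta}+\sqrt\eta.
\end{aligned}$$

Since $\beta\ln(1/\beta)\le1-\beta\le\sqrt\eta$ and $4\sqrt\eta=\gamma/4$, it follows that

$$\beta\ln\frac1s<\Big(\frac y\tau-1\Big)\bar a+\frac\gamma4.$$

On the other hand, $s\le\sigma/(1+\gamma)$ and $\ln(1+\gamma)\ge\gamma/2$. So the left side is at least $\frac12\ln(1/\sigma)+\gamma/4$, and

$$0\le\tfrac12\ln(1/\sigma)<(y/\tau-1)\bar a.$$

As $0\le\bar a\le1$, we get $y\ge\tau+(\tau/2)\ln(1/\sigma)$, which is (6).

*Step 3)* Apply Lemma 1 (see Appendix) to $\Pi$ with $m=\gamma n/2$, using the remaining $\lfloor m\rfloor$ observations, and call the result $\hat\mu_n$. These observations are independent of $\Pi$. Conditioning on $X_1,\ldots,X_N$ outside $A$ proves (4) with $K_0=300\cdot16^4$. □

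*Remark 1:* The averaged estimate in (2) can really have error about $R_n/\delta$ with probability $\delta$. Let $\mu(j)=2^{-j}$, and obtain $\nu$ by exchanging the masses of 1 and 2. Let $Q$ draw its first letter from $\mu$. Let it draw the other letters independently from $\nu$ if the first letter is $d$, and from $\mu$ otherwise. Since $Q$ is dyadic, it corresponds exactly to a prefix code, and $R_n(\mu)\to2^{-d}I(\mu,\nu)$. On the event $\{X_1=d\}$, of probability $2^{-d}$, the error of the averaged estimate tends to $I(\mu,\nu)$.

## II. The Confidence Factor Can Be Found for Every Block Length up to the Sample Size

For $1\le k\le n$ and $0<\delta<1$ define

$$\psi=\psi_{k,n}(\delta)=\frac{k}{\sum_{i<k}\delta^{i/n}}=\frac{k(1-\delta^{1/n})}{1-\delta^{k/n}}.$$

For $k=n$ this increases with $n$ to the limit $\ln(1/\delta)/(1-\delta)$.

**Theorem 2:** Let $1\le k\le n$ and $0<\delta<1$.

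a) For every code $f_k$ and every $0<\varepsilon\le1$ there is an estimate, depending also on $\delta$, such that for all $\mu$

$$\Pr\Big\{I(\mu,\hat\mu_n)>(1+\varepsilon)\psi R_k(\mu)+\frac{K\ln(e/\delta)}{\varepsilon^6n}\Big\}\le\delta.$$

Here $K$ is an absolute constant.

b) For every $R>3/k$ there are a finite class of sources and a code $f_k$ with $R_k(\mu)\le R$ on the class, such that every estimate satisfies

$$\Pr\{I(\mu,\hat\mu_n)>\psi\,(R-3/k)\}>\delta$$

for some $\mu$ in the class.

*Proof:* a) We may assume $R_k(\mu)<\infty$. Use Theorem 1 with

$$\gamma=\frac\varepsilon7,\qquad\tau=\ln\frac{1+\gamma}\delta,\qquad\lambda=\ln\frac e{\gamma\delta}.$$

Then $e^{-\tau}+e^{-\lambda}\le\delta$ and $W\ge k/((1+\gamma)\psi)$. By (1) and Markov's inequality, (3) holds for $\ell=(1+\gamma)^3\psi R_k(\mu)$. Finally, $(1+\gamma)^3\le1+\varepsilon$ and $\lambda\le\gamma^{-1}\ln(e/\delta)$.

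b) Let $M=\lfloor2\exp\{(kR-3)/(1-\delta^{k/n})\}\rfloor$, so that

$$kR-3<(1-\delta^{k/n})\ln M\le kR-3+\ln2.$$

By the first inequality we can choose $0<q<1-\delta^{1/n}$ with $q\ln M>\psi(R-3/k)$. For $c\in\{2,\ldots,M+1\}$ let $\mu_c$ put mass $q$ at $c$ and mass $1-q$ at 1. Lemma 2 i) gives a code with

$$kR_k(\mu_c)\le kR-3+3\ln2<kR.$$

Let $\nu$ be the value of the estimate on the sample $(1,\ldots,1)$, and choose $c$ to minimize $\nu(c)$. By Lemma 2 ii), $I(\mu_c,\nu)\ge q\ln M$. Under $\mu_c$ this sample has probability $(1-q)^n>\delta$. □

*Remark 2:* Letting $R\to\infty$ in b), we see that no multiplier smaller than $\psi$ is possible in a), whatever additive term depending on $k,n,\delta$ is allowed. Since $\psi\ge1$, letting also $\delta\to1$ shows that the constant 1 in (2) cannot be lowered.

## III. A Redundancy Rate Has a Sharp Almost Sure Counterpart

Call a positive sequence $\{r_n\}$ a *rate* if it is nonincreasing and tends to zero, while $\rho_n=nr_n$ is nondecreasing and $\rho_n/\ln\ln n\to\infty$. For $u>0$ put

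$$B(u)=\inf_{k\ge1}\frac{\rho_k}{1-e^{-ku}},\qquad\phi(u)=uB(u).$$

Let $n_1=1$, and let $n_{j+1}$ be the least $n$ for which both $r_n\le r_{n_j}/2$ and $\rho_n\ge2\rho_{n_j}$. We call $[n_j,n_{j+1})$ the $j$th epoch, and write $J_n=j$ for $n$ in it. For $n\ge n_3$ define

$$r_n^*=\phi\Big(\frac{\ln J_n}n\Big).$$

**Theorem 3:** Let $\{r_n\}$ be a rate.

a) For every sequence of codes $\{f_n\}$ there are estimates, depending also on the rate, such that for all $\mu$

$$\limsup_{n\to\infty}\frac{I(\mu,\hat\mu_n)}{r_n^*}\le\limsup_{n\to\infty}\frac{R_n(\mu)}{r_n}\quad\text{a.s.}$$

b) There are a class $\mathcal C$ of sources, all with the same finite entropy, and a sequence of codes with

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal C}\frac{R_n(\mu)}{r_n}\le1,\tag{8}$$

such that for every sequence of estimates some $\mu\in\mathcal C$ satisfies

$$\limsup_{n\to\infty}\frac{I(\mu,\hat\mu_n)}{r_n^*}\ge1\quad\text{a.s.}\tag{9}$$

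*Proof:* Steps 1 and 2 construct and analyze the estimates in a). Step 3 constructs the class in b), and Step 4 proves (9) by randomizing its parameter, as in [1].

We first record some facts. The function $B$ is nonincreasing, and $\phi$ is nondecreasing. Also $r_n\le\phi(1/n)\le2r_n$. The upper bound follows by taking $k=n$, and the lower bound from $1-e^{-k/n}\le\min(1,k/n)$. Thus $\phi(u)\to0$ as $u\to0$, and

$$r_n\le\phi(\tau/n)\le2\tau r_n\qquad(\tau\ge1).\tag{10}$$

Since $n=\rho_n/r_n$, we have $n_{j+1}\ge4n_j$.

*Step 1)* For $j\ge3$ choose $\gamma_j\to0$ so slowly that

$$(\ln j)^{-1/2}\le\gamma_j\le1,\qquad\gamma_j^{-5}\sup_{n\ge n_j}\frac{\ln\ln n}{\rho_n}\to0.\tag{11}$$

Within epoch $j$ write $\gamma=\gamma_j$, $\tau=(1+\gamma)\ln j$, and $\Phi_n=\phi(\tau/n)$. There $\Phi_n$ is nonincreasing, $n\Phi_n$ is nondecreasing, and $\Phi_n\le(1+\gamma)r_n^*$.

The estimate will change only at certain update times. The first one in the epoch is $N_1=n_j$. Given $N_a$, let $N_{a+1}$ be the first $n$ in the epoch, if any, with $\Phi_n\le\Phi_{N_a}/(1+\gamma)$. Then $N_{a+1}\ge(1+\gamma)N_a$.

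Group the update times $N$ of the epoch according to the integer part of $\log_{1+\gamma}(N\Phi_N)$. By the definition of $n_{j+1}$, one of $r_n$ and $\rho_n$ varies by a factor less than 2 over the epoch. By (10), one of $\Phi_n$ and $n\Phi_n$ then varies by a factor at most $4\tau$. In either case the number of groups is at most

$$2+\log_{1+\gamma}(4\tau)=O(\ln j).\tag{12}$$

Each group uses a single code. If $N'$ is its largest member, choose $k$ with

$$\frac{\rho_k}{1-e^{-k\tau/N'}}\le(1+\gamma)B(\tau/N').$$

Since $B(\tau/N)=N\Phi_N/\tau$, every $N$ in the group satisfies

$$\frac{(\tau/N)\rho_k}{1-e^{-k\tau/N}}\le(1+\gamma)^2\Phi_N.\tag{13}$$

The left side is at least $r_k$, and the right side is at most $4\phi(2\ln j/n_j)\to0$. Hence the chosen block lengths tend to infinity with $j$, uniformly over the groups.

At time $N=N_a$ use the estimate of Theorem 1 with the code $f_k$, sample size $N$, the above $\tau$ and $\gamma$, and $\lambda=2\ln(ja)$. Keep it until the next update time. For $n<n_3$ the estimate is arbitrary.

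*Step 2)* Let $W_N$ be the quantity $W$ of Theorem 1 at time $N$. We have

$$W_N\ge\frac N\tau(1-e^{-\tau})(1-e^{-k\tau/N}),$$

and $1-e^{-\tau}\ge1-1/j\ge1/(1+\gamma)$. So (13) gives $\rho_k\le(1+\gamma)^3\Phi_NW_N$.

Suppose that $\limsup R_n(\mu)/r_n<\theta<\infty$. For large $j$, (1) gives $\sum_{i<k}E\{L_i\}\le\theta\rho_k$ for every code used in epoch $j$. Take $\ell_N=\theta(1+\gamma)^5\Phi_N$. The quantity in (3) then satisfies

$$\sigma_N\le\frac1{\theta\rho_k}\sum_{i<k}E\{\ell_N\mathbf 1_{\{L_i>\ell_N\}}\}\le1.$$

Within a group the variables $L_i$ are the same for all $N$, while successive thresholds $\ell_N$ decrease by a factor at least $1+\gamma$. Summing over the group, we get $\sum_N\ell_N\mathbf 1_{\{L_i>\ell_N\}}\le2L_i/\gamma$, and therefore

$$\sum_N\sigma_N\le2/\gamma.\tag{14}$$

This bound does not depend on the size of the group.

For large $j$ we have $\tau\ge2$, so $\sigma_N^{\tau/2}\le\sigma_N$. By (11), (12), and (14), the probabilities in (4) for all update times of epoch $j$ add up to at most

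$$O(\ln j)\,\frac2\gamma\,j^{-1-\gamma}+\sum_{a\ge1}(ja)^{-2}=O\Big(\frac{(\ln j)^2e^{-\sqrt{\ln j}}}j+\frac1{j^2}\Big).$$

This is summable in $j$. By the Borel–Cantelli lemma, almost surely

$$I(\mu,\hat\mu_N)\le\ell_N+\frac{K_0\lambda}{\gamma^5N}$$

at all but finitely many update times.

From $N_a\ge4^{j-1}(1+\gamma)^{a-1}$ and (11) we get $\lambda=O(\ln\ln N)$. The last term is therefore $o(r_N)$ by (11), and hence $o(\Phi_N)$ by (10). For every $n$ at which $\hat\mu_N$ is in use,

$$\Phi_N\le(1+\gamma)\Phi_n\le(1+\gamma)^2r_n^*.$$

Thus $\limsup I(\mu,\hat\mu_n)/r_n^*\le\theta$ a.s. The estimates do not depend on $\theta$, so a) follows by letting $\theta$ decrease along a sequence.

*Step 3)* For $i\ge3$ put

$$j_i=i\lceil\ln^2i\rceil,\qquad t_i=n_{j_i},\qquad u_i=\frac{\ln i}{t_i},\qquad q_i=1-e^{-u_i}.$$

Then $j_{i+1}-j_i\ge\ln^2i$ and $\ln j_i\sim\ln i$. Since $q_i\le i4^{1-i}$, we have $\sum q_i<1$ and $\sum q_i\ln(1/q_i)<\infty$. Choose disjoint blocks $D_i\subset\{2,3,\ldots\}$ with $|D_i|=\lfloor e^{B(u_i)}\rfloor$, and let $\mathcal C=\{\mu_{\boldsymbol c}\}$ be the class in Lemma 2. That lemma gives codes with

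$$kR_k(\mu_{\boldsymbol c})\le\sum_iT_i(k)+2\ln2,\qquad T_i(k)=(1-e^{-ku_i})B(u_i).$$

By the definition of $B$, each $T_i(k)$ is at most $\rho_k$. We show that all terms but one are together negligible.

If $j_i\le J_k$, then (10) gives

$$T_i(k)\le B(u_i)\le2\rho_{t_i}\le2\cdot2^{-(J_k-j_i)}\rho_k.$$

If $j_i>J_k$, then

$$T_i(k)\le k\phi(u_i)\le2k(\ln i)\,r_{t_i}\le4(\ln i)\,2^{-(j_i-J_k)}\rho_k.$$

So in both cases $T_i(k)/\rho_k\le4(\ln i)2^{-|j_i-J_k|}$, which tends to zero as $k\to\infty$ for fixed $i$.

Let $i^*$ minimize $|j_i-J_k|$. For $i\ne i^*$,

$$|j_i-J_k|\ge\tfrac12|j_i-j_{i^*}|\ge\tfrac12\ln^2(i-1).$$

This gives a summable bound independent of $k$. By dominated convergence, $\sum_{i\ne i^*}T_i(k)=o(\rho_k)$, and (8) follows.

*Step 4)* Let $\boldsymbol C=(C_3,C_4,\ldots)$ have independent coordinates, with $C_i$ uniform on $D_i$. Let $Y_1,Y_2,\ldots$ be i.i.d. and independent of $\boldsymbol C$, equal to $i$ with probability $q_i$ and to 0 with the remaining probability. Put $X_t=C_{Y_t}$, where $C_0=1$. Given $\boldsymbol C=\boldsymbol c$, this is the source $\mu_{\boldsymbol c}$.

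Let $U_i$ be the event that $Y_t\ne i$ for all $t\le t_i$. The events

$$\{Y_t\ne i\text{ for all }t_{i-1}<t\le t_i\},\qquad i\ge4,$$

are independent and have probabilities at least $e^{-t_iu_i}=1/i$. So infinitely many of them occur a.s. The probability that $Y_t=i$ for some $t\le t_{i-1}$ is at most

$$t_{i-1}u_i\le(\ln i)\,4^{-\ln^2(i-1)},$$

which is summable. Hence infinitely many $U_i$ occur a.s.

Let $F_i$ be the event that

$$\hat\mu_{t_i}(C_i)>i^2\,\hat\mu_{t_i}(D_i)/|D_i|.$$

For a given estimate, at most a fraction $i^{-2}$ of the letters of $D_i$ have mass this large. On $U_i$ the estimate is determined by the $Y_t$ and the coordinates of $\boldsymbol C$ other than $C_i$. Therefore $\Pr\{U_i\cap F_i\}\le i^{-2}$, and a.s. infinitely many of the events $U_i\setminus F_i$ occur.

On such an event Lemma 2 ii) gives

$$I(\mu_{\boldsymbol C},\hat\mu_{t_i})\ge q_i(\ln|D_i|-2\ln i)=(1-o(1))\phi(u_i).$$

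Here we used $q_i\sim u_i$ and $B(u_i)\ge\rho_{t_i}/\ln i\ge2^{i-1}\rho_1/\ln i$. Finally,

$$r_{t_i}^*\le\frac{\ln j_i}{\ln i}\,\phi(u_i)=(1+o(1))\phi(u_i).$$

By Fubini's theorem, (9) holds for $\mu_{\boldsymbol c}$ for almost every $\boldsymbol c$. □

**Corollary:** Let $0<\alpha<1$ and $b>0$. If a rate equals an entry of the left column for large $n$, then $r_n^*$ is asymptotically equal to the entry on its right.

| Redundancy rate $r_n$ | Almost sure rate $r_n^*$ |
|---|---|
| $(\ln n)^b/n$ | $r_n\ln\ln\ln n$ |
| $n^{-\alpha}$ | $c_\alpha\,r_n(\ln\ln n)^\alpha$ |
| $(\ln n)^{-b}$ | $r_n$ |

Here $c_\alpha=\min_{v>0}v^{1-\alpha}/(1-e^{-v})$.

*Proof:* In the second row $n_{j+1}/n_j$ is bounded, so $\ln J_n\sim\ln\ln n$. The substitution $v=ku$ gives $\phi(u)\sim c_\alpha u^\alpha$ as $u\to0$.

In the other rows $\ln n_{j+1}\sim2^{1/b}\ln n_j$, so $\ln J_n\sim\ln\ln\ln n$. Moreover, $\phi(u)\sim r_{\lceil1/u\rceil}$. The lower bound follows from (10). For the upper bound take $k=\lceil v/u\rceil$ and let $u\to0$. Then let $v\to\infty$ in the first row and $v\to0$ in the third. □

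*Remark 3:* The averaging behind (2) goes back to Barron [2] and was developed by Yang and Barron [3]. Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi [4, Theorem 1] gave a high-probability conversion from sequential prediction to estimation. It requires bounded loss differences and an almost sure regret bound for modified losses. Theorem 2 needs only the expected redundancy of a given code at the true source.

Compton et al. [5, Theorem 1] proved the bound $75\ln(2M)\ln(2/\delta)/n$, at confidence $1-\delta$, when the source is one of $M$ known densities. Lower bounds of this order are due to Mourtada [6, Lemma 1], with constant $1/14$, and to van der Hoeven, Olkhovskaia, and van Erven [7]. The two-letter sources in Theorem 2 b) are essentially those of [6].

For $M$ finite-entropy distributions on $\mathcal X$, their uniform mixture gives a code with $nR_n\le\ln(4M)$. So Theorem 2 a) and the proof of b) show that the best bound valid for all such lists is

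$$(1+o(1))\,\frac{\ln M\,\ln(1/\delta)}n$$

when $M\to\infty$, $\delta\to0$, and $\ln(1/\delta)=o(n)$. We know of no earlier determination of the factor $\psi$ or of the rate $r_n^*$.

*Remark 4:* Several tools are borrowed. The class in Lemma 2 is that of [1] with other masses and block sizes. Conditioning on a rare event and applying an inequality of Han's type is the method of [9]. In Lemma 1, the search along segments is related to [10] and [11], while confidence-dependent smoothing and the use of moments follow [6]. The epochs $n_j$ are the usual discretization of a quasi-concave function in interpolation theory [12].

*Remark 5:* The lower bounds concern the worst class with a given redundancy, and particular classes may allow faster estimation. We make no claim about the best dependence on $\varepsilon$ in Theorem 2 or about computational cost. Theorem 3 does not cover the range $nr_n=O(\ln\ln n)$.

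## Appendix

**Lemma 1:** Let $\Pi$ be a probability distribution on a finite set of strictly positive distributions on $\mathcal X$. Let $0<\eta<1$, $\lambda\ge1$, and $m>0$. There is an estimate $\hat\nu$, using at most $m$ observations, such that

$$\Pr\Big\{I(\mu,\hat\nu)>\ell+\frac{150\lambda}{\eta^2m}\Big\}\le e^{-\lambda}$$

whenever $\ell<\infty$ and $\Pi\{g:I(\mu,g)\le\ell\}\ge\eta$.

*Proof:* We treat two distributions first and then iterate. Write $\|Z\|=(E|Z|^\lambda)^{1/\lambda}$.

*Step 1)* If $u\ge1$ and $\theta=1/(1+\ln u)$, then

$$e^{\theta(1-y)}\le1-\theta\ln y\qquad(0<y\le u).\tag{15}$$

The left side minus the right side is convex in $\theta$ and vanishes at $\theta=0$. It is therefore enough to check (15) at some $\theta'\ge\theta$.

For $y\le1$ take $\theta'=1$ and compare the power series in $1-y$. For $y=e^v>1$ take $\theta'=1/(1+v)$. The claim becomes $(1+v)\ln(1+v)\le e^v-1$, and $v+v^2/2$ lies between these two expressions.

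*Step 2)* For strictly positive distributions $p,g$ put $h_a=(1-a)p+ag$. Given $d\ge1$ observations, let $\hat a$ maximize the strictly concave function

$$F(a)=\sum_{i=1}^d\ln h_a(X_i)+\lambda\ln(a(1-a)),\qquad0<a<1.$$

Put $S(p,g)=h_{\hat a}$. We claim that, if $I(\mu,g)<\infty$,

$$\big\|(I(\mu,S(p,g))-I(\mu,g))^+\big\|\le6\lambda/d.\tag{16}$$

By symmetry the same then holds with $I(\mu,p)$ subtracted, if it is finite.

The function $\Delta(a)=I(\mu,h_a)-I(\mu,g)$ is finite and convex on $(0,1]$, and $\Delta(a)\le\ln(1/a)$. Fix $z>0$ and put $t=\lambda(z+2)/d$. The set $\{\Delta>t\}$ is either empty or an interval $(0,b)$ with $b<1$ and $\Delta(b)=t$.

In the latter case put $u=1/b$ and $Z_i=g(X_i)/h_b(X_i)$. Then $0<Z_i\le u$ and $E\{\ln Z_i\}=t$. The event $\hat a<b$ implies

$$0>(1-b)F'(b)=\sum_{i=1}^d(Z_i-1)+\lambda(u-2).$$

Chernoff's bound and (15) give

$$\Pr\{\Delta(\hat a)>t\}\le e^{-\theta\lambda(u-2)}e^{-\theta td}=\exp\Big(-\lambda\frac{u+z}{1+\ln u}\Big)\le e^{-\lambda\sqrt z},$$

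because $u+z\ge2\sqrt{uz}$ and $1+\ln u\le2\sqrt u$.

Thus $(d\Delta(\hat a)/\lambda-2)^+$ is stochastically smaller than $(\xi/\lambda)^2$, where $\xi$ is standard exponential. Its norm is at most $\Gamma(2\lambda+1)^{1/\lambda}/\lambda^2\le4$, which proves (16).

*Step 3)* Put $v_t=(\eta m/2)(1-\eta/2)^t$. Let $T$ be the least integer $t\ge0$ with $v_t<1$, and let $d_t=\lfloor v_t\rfloor$ for $t<T$. Then $d_t\ge v_t/2$ and $\sum_td_t\le m$. Define

$$\nu_T=\sum_g\Pi(g)\,g,\qquad\nu_t=\sum_g\Pi(g)\,S(\nu_{t+1},g)\quad(t=T-1,\ldots,0).$$

Round $t$ uses $d_t$ fresh observations, the same ones for all $g$. Put $\hat\nu=\nu_0$ and $e_t=(I(\mu,\nu_t)-\ell)^+$.

Call $g$ good if $I(\mu,g)\le\ell$. The distribution $\nu_T$ dominates $\eta$ times a mixture of good distributions, so $e_T\le\ln(1/\eta)$. By induction all $e_t$ are finite.

In round $t$, condition on the earlier rounds and use (16). Compare $S(\nu_{t+1},g)$ with $g$ if $g$ is good, and with $\nu_{t+1}$ otherwise. Convexity of $I$ and Minkowski's inequality give

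$$\|e_t\|\le(1-\eta)\|e_{t+1}\|+6\lambda/d_t.$$

Since $1-\eta\le(1-\eta/2)^2$ and $v_T<1$,

$$\|e_0\|\le\frac{2\ln(1/\eta)}{\eta m}+\frac{24\lambda}{\eta m}\sum_{t\ge0}(1-\eta/2)^t\le\frac{50\lambda}{\eta^2m}.$$

Markov's inequality applied to $e_0^\lambda$ completes the proof. □

**Lemma 2:** Let $D_i$ be finitely or countably many disjoint, nonempty, finite subsets of $\{2,3,\ldots\}$. Let $q_i>0$ satisfy $\sum q_i<1$ and $\sum q_i\ln(1/q_i)<\infty$. For $\boldsymbol c\in\prod_iD_i$, let $\mu_{\boldsymbol c}$ put mass $q_i$ at $c_i$ and the remaining mass at 1.

i) For every $k$ there is a code such that, for all $\boldsymbol c$,

$$kR_k(\mu_{\boldsymbol c})\le\sum_i\big(1-(1-q_i)^k\big)\ln|D_i|+2\ln2.$$

ii) If $v\ge1$ and a distribution $\nu$ satisfies $\nu(c_i)\le v\,\nu(D_i)/|D_i|$, then

$$I(\mu_{\boldsymbol c},\nu)\ge q_i\ln(|D_i|/v).$$

*Proof:* i) For any distribution $Q$ on $\mathcal X^k$ there is a prefix code with $l_k\le\ln(1/Q)+2\ln2$. It suffices to take the Shannon code of the equal mixture of $Q$ and a strictly positive distribution.

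Let $Q$ be the average of $\mu_{\boldsymbol c}^k$ over independent uniform coordinates $c_i$. If $\mu_{\boldsymbol c}^k(\boldsymbol x)>0$, then $\mu_{\boldsymbol c}^k(\boldsymbol x)/Q(\boldsymbol x)$ is the product of the sizes of the blocks visited by $\boldsymbol x$. Block $D_i$ is visited with probability $1-(1-q_i)^k$. Taking logarithms and expectations proves i).

ii) If $\nu(c_i)=0$, the divergence is infinite. Otherwise apply the chain rule to the partition of $\mathcal X$ into $D_i$ and its complement. All terms are nonnegative, and the conditional term for $D_i$ equals $q_i\ln(\nu(D_i)/\nu(c_i))$. □
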